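# How Nearly Is BIC = DIC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian and dominant-strategy incentive compatibility are equivalent in every social-choice environment only on the nongeneric utility domains of incentive rank at most one. I show that the equivalence is nevertheless stable. Take a finite domain with utilities in $[0,1]$, incentive rank $r$, and distance $\varepsilon$ from rank one. Under independent full-support priors, every Bayesian incentive-compatible mechanism has a randomized, *exactly* dominant-strategy counterpart that matches its interim utilities and per capita surplus to within $O((r\varepsilon)^{1/6})$, on average over agents and types. The bound does not depend on the prior or on the numbers of agents, types, and alternatives. Conversely, some environment forces an error of order at least $\varepsilon$, and the exponent $1/6$ cannot be raised above $1/2$.

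## 1 Introduction

With independent scalar types and linear utilities, a designer gives up nothing by replacing Bayesian incentive compatibility (BIC) with dominant-strategy incentive compatibility (DIC) (Gershkov et al., 2013). Whitmeyer (2026) proves the converse. The equivalence holds across all environments only if the utility domain has *incentive rank* at most one, and with at least three types and three prizes such domains have measure zero.

No application satisfies the rank condition exactly. Bidders care a little about who else wins, and voters care a little about a second issue. I ask whether the equivalence says anything about such domains.

I find that it does. Define a domain's *cost of dominant strategies* as the worst payoff error, over all environments and independent priors, that is needed to replace a BIC mechanism with an exactly DIC one. Errors are averaged over agents and types. If utilities lie in $[0,1]$, the incentive rank is $r$, and the distance from rank one is $\varepsilon$, then

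$$c\,\varepsilon\ \le\ \text{cost of dominant strategies}\ \le\ C\,(r\varepsilon)^{1/6}$$

for absolute constants $c,C>0$. For a fixed set of prizes, therefore, BIC and DIC are nearly equivalent in every environment if and only if preferences are nearly scalar.

The difficulty is to keep incentives exact. A DIC mechanism for a nearby scalar domain is only approximately DIC for the true one. The usual repair is to mix in a mechanism with strict incentives, but the weight required depends on the number of agents and on how closely types are spaced. On a convex multidimensional set of types, DIC also imposes integrability equations, which no such mixture restores.

My construction converts each report into a random bid and selects the alternative with the highest total bid, net of a fixed handicap. Affine bids preserve DIC, but virtual values are not affine. I therefore combine affine bidding rules with weights that may be *negative*. Near a scalar domain, the weights can be chosen so that bids have a genuine probability distribution, truth-telling is dominant, and the bid is usually close to any prescribed bounded, nondecreasing virtual value.

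The price is that a bid is occasionally enormous, and a large population will contain many such bids. I choose the handicaps to fix the *ex ante* distribution of alternatives. A transportation inequality then bounds the harm from these bids by their entropy, which is small.

## 2 Environment and the cost of dominant strategies

I use Whitmeyer's model. A *utility domain* consists of finite sets $T$ of types and $X$ of prizes, together with a function $u\colon T\times X\to[0,1]$. Functions of prizes are extended linearly to lotteries.

An *environment* has agents $i=1,\dots,n$, a finite set $\mathcal A$ of alternatives, and a lottery $\lambda_i(a)\in\Delta(X)$ for each agent and alternative. Types are drawn independently from full-support priors $\pi_i$.

A mechanism $\mathcal M=(q,p)$ consists of an allocation rule $q\colon T^n\to\Delta(\mathcal A)$ and payments $p_i\colon T^n\to\mathbf R$. Agent $i$ maximizes the expectation of $u(t_i,\lambda_i(a))-p_i$. The mechanism is BIC if truth-telling is optimal in expectation over the others' truthful reports. It is DIC if truth-telling is optimal against every profile of their reports. Both notions average over the mechanism's own lottery.

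Write $U_i(t)$ for the truthful interim utility of type $t$ of agent $i$, and $W=\mathbb E\sum_i u(t_i,\lambda_i(a))$ for expected gross surplus. The *distance* between two mechanisms is

$$\operatorname{dist}(\mathcal M,\mathcal M')=\frac1n\left(\sum_{i=1}^n\mathbb E_{\pi_i}\bigl|U_i(t)-U_i'(t)\bigr|+|W-W'|\right).$$

It vanishes exactly when the mechanisms are payoff-equivalent.

**Definition 2.1.** The *cost of dominant strategies*, $\delta(u)$, is the supremum of $\min_{\mathcal M'\text{ DIC}}\operatorname{dist}(\mathcal M,\mathcal M')$ over all environments, independent full-support priors, and BIC mechanisms $\mathcal M$.

The minimum exists because the payoff vectors of DIC mechanisms form a polyhedron. This remains true if I also fix the *ex ante* distribution of alternatives. Hence $\delta(u)=0$ exactly when the domain is universally robustifiable in Whitmeyer's sense.

I use one elementary consequence of BIC. Because each of two types can imitate the other,

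$$\min_x\,[u(t,x)-u(t',x)]\le U_i(t)-U_i(t')\le\max_x\,[u(t,x)-u(t',x)].\tag{1}$$

Throughout, $O(\cdot)$ hides absolute constants only.

## 3 Distance from rank one

Fix a baseline type $t_0$ and prize $x_0$. The *utility matrix* has entries

$$D(t,x)=u(t,x)-u(t,x_0)-u(t_0,x)+u(t_0,x_0).$$

Its rank is the incentive rank $r(u)$. The rank does not depend on the baselines, and it is at most one exactly when $u$ has the form $M(t)f(x)+m(t)+g(x)$ (Whitmeyer, 2026, Lemma 3.1). These functions form a closed set, so I may define the *distance from rank one* by

$$\varepsilon(u)=\min_{M,f,m,g}\ \max_{t,x}\,\bigl|u(t,x)-M(t)f(x)-m(t)-g(x)\bigr|.$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that every finite domain with utilities in $[0,1]$ satisfies*

$$c\,\varepsilon(u)\le\delta(u)\le C\bigl(r(u)\,\varepsilon(u)\bigr)^{1/6}.$$

*More precisely, in every environment with $n$ agents and independent full-support priors, every BIC mechanism lies within distance*

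$$C\min\Bigl\{\bigl(r(u)\,\varepsilon(u)\bigr)^{1/6},\ \varepsilon(u)^{1/(n+6)}\Bigr\}$$

*of a DIC mechanism with the same ex ante distribution of alternatives.*

The first term in the minimum is uniform in the population, and the second is uniform in the rank of the perturbation. The theorem contains the exact characterization: $\delta(u)=0$ if and only if $r(u)\le1$. Since $r(u)\le|X|$, it also gives the following.

**Corollary 3.2.** *Fix $X$, and let $u_k\colon T_k\times X\to[0,1]$ be domains with arbitrary finite type sets. Then $\delta(u_k)\to0$ if and only if $\varepsilon(u_k)\to0$.*

The distance averages over types. If every type has a sufficiently likely neighborhood, one can protect all types, and so preserve any interim participation constraints. Call $t$ and $t'$ *$\ell$-close* if $u(t,x)-u(t',x)$ varies by at most $\ell$ across prizes.

**Corollary 3.3.** *Suppose that, for every agent $i$ and type $t$, the types that are $\ell$-close to $t$ have $\pi_i$-probability at least $\underline\pi>0$. Then every BIC mechanism can be replaced by a DIC mechanism that leaves every type of every agent weakly better off and lowers expected revenue per agent by at most $\ell+2\delta(u)/\underline\pi$.*

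*Proof.* Take a DIC mechanism within distance $\delta(u)$. By (1), $U_i-U_i'$ differs by at most $\ell$ between $\ell$-close types. Hence

$$\max_t|U_i(t)-U_i'(t)|\le\ell+\mathbb E|U_i-U_i'|/\underline\pi.$$

Pay agent $i$ the right side as a lump sum. Revenue equals $W-\sum_i\mathbb EU_i$, so the loss per agent is at most $\delta(u)+\ell+\delta(u)/\underline\pi$. ∎

Some fractional power in Theorem 3.1 is unavoidable.

**Proposition 3.4.** *There are an absolute constant $c'>0$ and domains with four prizes and incentive rank two for which $\varepsilon(u)$ is arbitrarily small and $\delta(u)\ge c'\sqrt{\varepsilon(u)}$.*

For bounded rank, the best exponent thus lies between $1/6$ and $1/2$. I do not determine it, nor whether the factor $r(u)$ is needed when the population is unbounded.

## 4 Sufficiency

Write $r=r(u)$ and $\varepsilon=\varepsilon(u)\le1/2$. The entries of $D$ lie in $[-2,2]$. They are within $4\varepsilon$ of the entries of the utility matrix of a best approximation. After rescaling the two factors of that matrix, I may write

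$$u(t,x)=M(t)f(x)+e(t,x)+m(t)+g(x),\tag{2}$$

where $|M|\le1$, $|f|\le4$, $|e|\le4\varepsilon$, and the matrix $e$ has rank at most $r+1$. Put $f_i(a)=f(\lambda_i(a))$.

**Proposition 4.1.** *Let $0<h\le1/2$ and $d=\min\{r+1,(9/h)^n\}$. If $4\varepsilon d\le h^6$, every BIC mechanism lies within distance $O(h)$ of a DIC mechanism with the same ex ante distribution of alternatives.*

The proof uses a bidding rule, a choice of virtual values, and a way to control rare large bids. I develop these in turn and then assemble the mechanism.

Fix an even $C^\infty$ probability density $k$ supported in $[-1,1]$. The letters $Z,Z'$ denote independent draws from $k$.

### 4.1 A bidding rule

An agent's type and bid will both belong to a space $\mathbf R\times Y$. The first coordinate multiplies $f_i$, and the second describes the perturbation.

The highest total bid is a convex function $\phi$ of her own bid, and $\nabla\phi$ is her allocation. Her expected allocation must be the gradient of a convex function of her report (Rochet, 1987). The next lemma achieves this for every $\phi$ at once.

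**Lemma 4.2.** *Let $0<h\le1/2$ and $d\ge1$, let $Y$ be a normed space of dimension at most $d$, and put*

$$\Theta=\{(s,\eta)\in\mathbf R\times Y:\ |s|\le1,\ \|\eta\|\le h^6/d\}.$$

*Let $\psi\colon\mathbf R\to[-6,6]$ be nondecreasing, and constant on $(-\infty,-2)$ and on $(2,\infty)$. There are probability densities $\rho(\theta,\cdot)$ over bids $v=(b,y)\in\mathbf R\times Y$, one for each $\theta=(s,\eta)\in\Theta$, with the following properties.*

1. *For any convex Lipschitz function $\phi$ on $\mathbf R\times Y$, define*
$$A_\phi(\theta)=\int\nabla\phi(v)\,\rho(\theta,v)\,dv,\qquad V_\phi(\theta)=\int_0^1A_\phi(\tau\theta)\cdot\theta\,d\tau.$$
*Then $V_\phi(\theta)\ge V_\phi(\theta')+A_\phi(\theta')\cdot(\theta-\theta')$ for all $\theta,\theta'\in\Theta$.*
2. *The bid can be generated as follows. With a probability $1-O(h^{5/2})$ that does not depend on $\theta$, it is the regular bid $(\psi(s+hZ)+hZ',\,y)$, where $y$ is drawn independently from a fixed density $\nu$. Otherwise it is an irregular bid, drawn from another distribution.*
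3. *For every $\theta$, $|b|=O(h^{-9/2})$ almost surely and $\mathbb E\|y\|=O(h)$.*

*Proof.* Put $L=h^{-9/2}$ and $\beta=h^{5/2}=1/(Lh^2)$. Note that $h^3\log L=O(\beta)$.

*Step 1: the scalar rule.* Define

$$S(s,b)=\Pr\bigl(\psi(s+hZ)+hZ'>b\bigr),\qquad\rho_0=-\partial_bS,\qquad j_0=\partial_sS.$$

Then $\rho_0(s,\cdot)$ is the density of the first coordinate of the regular bid, and $\partial_s\rho_0=-\partial_bj_0$.

The distributional derivative $\partial_s\mathbf 1\{b<\psi(s)\}$ is a nonnegative measure of mass at most $12$. The function $j_0$ is its convolution with the density of $(hZ,hZ')$. Thus $j_0$ is smooth, nonnegative, and supported in $[-3,3]\times[-7,7]$. Its Fourier transform $\hat j_0(\omega,\xi)=\iint j_0\,e^{-\mathrm i(\omega s+\xi b)}\,ds\,db$ satisfies

$$|\hat j_0(\omega,\xi)|\le12\,|\hat k(h\omega)|\,|\hat k(h\xi)|.\tag{3}$$

Here $|\hat k|\le1$, and $\hat k$ decays faster than any power.

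*Step 2: decomposition into affine rules.* Define the real-valued function

$$F(w,b)=\frac1{4\pi^2}\int|\xi|\,\hat j_0(-w\xi,\xi)\,e^{\mathrm i\xi b}\,d\xi.$$

It is smooth in $b$, with derivatives bounded uniformly in $w$. Set

$$j_L(s,b)=\int_{-L}^LF(w,b-ws)\,dw,$$

$$\rho_L(s,b)=\rho_0(0,b)+\int_{-L}^L\frac{F(w,b-ws)-F(w,b)}w\,dw.$$

Substituting $\omega=-w\xi$ shows that $j_L$ is the Fourier inversion integral for $j_0$, restricted to $|\omega|\le L|\xi|$. By (3),

$$|j_L-j_0|=O\left(\int\frac{|\omega|}L\,|\hat k(h\omega)|\,d\omega\right)=O(\beta).\tag{4}$$

Moreover, $\rho_L(s,b)-\rho_0(s,b)=\int_0^s\partial_b(j_0-j_L)(s',b)\,ds'$. Since $\bigl|\int_0^se^{\mathrm i\omega s'}ds'\bigr|\le2/|\omega|$,

$$|\rho_L-\rho_0|=O\left(\iint_{|\xi|<|\omega|/L}\frac{|\xi|}{|\omega|}\,|\hat k(h\omega)|\,d\xi\,d\omega\right)=O(\beta/L).\tag{5}$$

I next bound $F$. Directly from (3), $|F(w,b)|=O(h^{-2}/(1+w^2))$.

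The function $\xi\mapsto\hat j_0(-w\xi,\xi)$ is the Fourier transform of the image of $j_0$ under $(s,b)\mapsto b-ws$. That image is supported in $|b|\le7+3|w|$. Away from the support, the multiplier $|\xi|$ acts by convolution with $-1/(\pi b^2)$. Hence, for $|b|\ge14+6|w|$,

$$F(w,b)=-\frac1{2\pi^2}\iint\frac{j_0(s',b')}{(b-b'+ws')^2}\,ds'\,db'.$$

In that region, $F=O(b^{-2})$ and $\partial_bF=O(|b|^{-3})$.

Together, these bounds give $|F(w,b)|=O(h^{-2}/(1+w^2+b^2))$ everywhere. For $|s|\le1$, we have $1+w^2+b^2\le3(1+w^2+(b-ws)^2)$. Consequently,

$$\int_{-L}^L|F(w,b-ws)|\,dw=O\left(\frac{h^{-2}}{1+|b|}\right),\qquad\int_{-L}^L|wF(w,b-ws)|\,dw=O(h^{-2}\log L).\tag{6}$$

Fix a smooth $\chi\colon\mathbf R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let

$$F_1(w,b)=F(w,b)\,\chi\left(\frac b{20L}\right)\mathbf 1\{|w|\le L\}.$$

For $|w|\le L$, the tail estimates give $F-F_1=O(L^{-2})$ and $\partial_b(F-F_1)=O(L^{-3})$. Therefore (4)–(6) remain valid with $F_1$ in place of $F$.

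*Step 3: the remaining coordinates.* Let $\nu(y)$ be the probability density proportional to $\exp(-d\|y\|/h)$. Under $\nu$, the mean of $\|y\|$ is $h\dim Y/d\le h$. For $|w|\le L$ and $\|\eta\|\le h^6/d$, the ratio $\nu(y-w\eta)/\nu(y)$ lies between $e^{-|w|h^5}$ and $e^{|w|h^5}$. Since $Lh^5\le1$,

$$|\nu(y-w\eta)-\nu(y)|\le2|w|h^5\,\nu(y).\tag{7}$$

For an absolute constant $K$ to be chosen, define

$$F_2(w,b)=K\beta\,\chi\left(\frac b{42L}\right)\mathbf 1\{0\le w\le1\},\qquad G(w,v)=(F_1+F_2)(w,b)\,\nu(y),$$

and

$$j(\theta,v)=\int G(w,v-w\theta)\,dw,$$

$$\tilde\rho(\theta,v)=\rho_0(0,b)\,\nu(y)+\int\frac{G(w,v-w\theta)-G(w,v)}w\,dw.$$

The function $\tilde\rho$ is a signed combination of affine bidding rules with slopes $w$. Its integrand is absolutely integrable in $(w,v)$, by (7) and because $F_1+F_2$ has compact support and is Lipschitz in $b$. Thus $\int\tilde\rho(\theta,v)\,dv=1$.

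*Step 4: positivity.* By (4), (6), and (7), the contribution of $F_1$ to $j(\theta,v)/\nu(y)$ is

$$j_0(s,b)+O(\beta)+O(h^3\log L)\ \ge\ -O(\beta).$$

This contribution vanishes for $|b|>41L$. The contribution of $F_2$ is nonnegative everywhere and at least $K\beta/3$ for $|b|\le41L$. Choose $K$ so that

$$j(\theta,v)\ge0\qquad\text{for all }\theta\in\Theta\text{ and all }v.\tag{8}$$

Now consider $\tilde\rho/\nu(y)$. Since $\partial_bF_2=O(\beta/L)$ and $h^5\le1/L$, the function $F_2$ contributes $O(\beta/L)$. Apply (5)–(7) to $F_1$. For an absolute constant $K'$, this gives

$$|\tilde\rho(\theta,v)-\rho_0(s,b)\nu(y)|\le B(b)\,\nu(y),\qquad B(b)=K'\left(\frac\beta L+\frac{h^3}{1+|b|}\right)\mathbf 1\{|b|\le85L\}.$$

The mass $\bar B=\int B$ is $O(\beta)$. Define

$$\rho(\theta,v)=\frac{\tilde\rho(\theta,v)+B(b)\nu(y)}{1+\bar B}.$$

This function integrates to one, and

$$\rho_0(s,b)\,\nu(y)\le(1+\bar B)\,\rho(\theta,v)\le\bigl(\rho_0(s,b)+2B(b)\bigr)\nu(y).$$

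So $\rho(\theta,\cdot)$ is a probability density, and properties 2 and 3 follow.

*Step 5: incentives.* Suppose first that $\phi$ is the mollification of a convex Lipschitz function. A change of variables gives

$$(1+\bar B)A_\phi(\theta)=\text{constant}+\iint\frac{\nabla\phi(v+w\theta)-\nabla\phi(v)}w\,G(w,v)\,dv\,dw.$$

The derivative of the right side with respect to $\theta$ is

$$\iint\nabla^2\phi(v+w\theta)\,G(w,v)\,dv\,dw=\int\nabla^2\phi(v)\,j(\theta,v)\,dv.$$

This matrix is symmetric, and (8) makes it positive semidefinite on $\Theta$. Hence $A_\phi=\nabla V_\phi$ and $V_\phi$ is convex on $\Theta$, which is property 1.

For a general convex Lipschitz $\phi$, the gradients of its mollifications are uniformly bounded and converge almost everywhere to $\nabla\phi$. The inequality passes to the limit by dominated convergence. ∎

### 4.2 Virtual values

Fix an agent and suppress her index. Let $t\sim\pi$, and let $\sigma=M(t)+hZ$ be her *smoothed type*. It is atomless and lies in $[-2,2]$.

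Fix welfare weights $\alpha\colon T\to[-1,1]$ with $\mathbb E\alpha(t)=0$, and a weight $\gamma\in[-1,1]$ on surplus. For a bounded nondecreasing function $\Gamma$, define

$$\mathcal L(\Gamma)=\mathbb E\left[\alpha(t)\int_0^\sigma\Gamma(z)\,dz+\gamma\,\sigma\,\Gamma(\sigma)\right].$$

This is the weighted payoff that an interim allocation $\Gamma$ would generate in a scalar model. The next lemma is a form of Myerson's (1981) ironing.

**Lemma 4.3.** *There is a function $\psi$ satisfying the assumptions of Lemma 4.2 such that $\mathcal L(\Gamma)\le\mathbb E[\psi(\sigma)\Gamma(\sigma)]$ for every bounded nondecreasing $\Gamma$. Equality holds if $\Gamma$ is a nondecreasing function of $\psi$.*

*Proof.* For $z\in[-2,2]$, let $N(z)=\Pr(\sigma>z)$ and

$$R(z)=\mathcal L\bigl(\mathbf 1\{\cdot>z\}\bigr)=\mathbb E\bigl[(\alpha(t)(\sigma-z)+\gamma\sigma)\,\mathbf 1\{\sigma>z\}\bigr].$$

Both functions are continuous, and $|R(z)|\le6N(z)$. Because $\mathbb E\alpha=0$, also $|R(z)-R(-2)|\le6(1-N(z))$.

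For $\ell\in[-6,6]$, let $\Phi(\ell)=\max_z\,[R(z)-\ell N(z)]$, and let $z(\ell)$ be the smallest maximizer. Let $\mathcal C$ be the closed set of points that are maximizers for some $\ell\in[-6,6]$. The two bounds above show that $\pm2\in\mathcal C$ and $\Phi(6)=0$.

The convex function $\Phi$ has subgradient $-N(z(\ell))$ at $\ell$. Hence $N(z(\ell))$ is nonincreasing, and $\Phi(\ell)=\int_\ell^6N(z(\ell'))\,d\ell'$. Define

$$\psi(z)=-6+\int_{-6}^6\mathbf 1\{z(\ell)<z\}\,d\ell.$$

Then

$$\begin{aligned}\mathbb E[\psi(\sigma)\mathbf 1\{\sigma>z\}]&=-6N(z)+\int_{-6}^6\min\{N(z),N(z(\ell))\}\,d\ell\\&=\min_{\ell\in[-6,6]}\,[\ell N(z)+\Phi(\ell)]\ \ge\ R(z),\end{aligned}$$

with equality for $z\in\mathcal C$. The case $z=-2$ gives equality for constant functions.

Almost everywhere on $[-2,2]$, a nondecreasing $\Gamma$ is a constant plus a nonnegative mixture of threshold functions. This proves the inequality. If $\Gamma$ is a nondecreasing function of $\psi$, its thresholds are points of increase of $\psi$. These lie in $\mathcal C$, so equality holds. ∎

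A BIC mechanism need not have a monotone interim allocation, but it can be rearranged at little cost. Let $Q(t)$ be the interim expectation of $f_i(a)$ after report $t$.

**Lemma 4.4.** *Suppose that $4\varepsilon\le h^6$. For every BIC mechanism, there are a map $\vartheta\colon\mathbf R\to T$ and a bounded nondecreasing $\Gamma$ such that $\vartheta(\sigma)\sim\pi$, $\Gamma(\sigma)=Q(\vartheta(\sigma))$ almost surely, and*

$$\mathbb E\bigl[\alpha(t)(U(t)-m(t))+\gamma M(t)Q(t)\bigr]=\mathcal L(\Gamma)+O(h).$$

*Proof.* Let $P(t)$ be the interim payment minus the interim expectation of $g(\lambda_i(a))$. Define the convex, $4$-Lipschitz function

$$V(z)=\max_{t'}\,[zQ(t')-P(t')].$$

By (2) and BIC,

$$M(t)Q(t)-P(t)\ge V(M(t))-2h^6,\qquad U(t)-m(t)=V(M(t))+O(h^6).\tag{9}$$

Consequently, $V(z)\ge V(M(t))+(z-M(t))Q(t)-2h^6$ for every $z$. Take $z=M(t)\pm h$, and write $V'$ for the right derivative. Since $|\sigma-M(t)|\le h$ and $2h^5\le h$,

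$$V'(\sigma-2h)-h\le Q(t)\le V'(\sigma+2h)+h.\tag{10}$$

Order the types by $Q$. Let $\vartheta$ assign consecutive quantile intervals of $\sigma$ to these types, with probabilities $\pi$. Then $Q\circ\vartheta$ is nondecreasing, and $Q(\vartheta(\sigma))$ has the law of $Q(t)$.

Nondecreasing functions of $\sigma$ that are ordered by first-order stochastic dominance are ordered almost surely. So (10) also holds almost surely for $Q(\vartheta(\sigma))$. Let $\Gamma(z)$ be $Q(\vartheta(z))$ truncated to the interval $[V'(z-2h)-h,\ V'(z+2h)+h]$. This function is nondecreasing and agrees with $Q\circ\vartheta$ at $\sigma$ almost surely. Furthermore,

$$\int_{-2}^2|\Gamma-V'|\le\int_{-2}^2\bigl(V'(z+2h)-V'(z-2h)+2h\bigr)\,dz=O(h).$$

By (9) and $\mathbb E\alpha=0$, it follows that $\mathbb E[\alpha(U-m)]=\mathbb E[\alpha\int_0^\sigma\Gamma]+O(h)$.

For the surplus term, the rearrangement inequality gives $\mathbb E[\sigma\Gamma(\sigma)]\ge\mathbb E[\sigma Q(t)]$. Conversely, (9) gives

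$$\sigma Q(\vartheta(\sigma))-P(\vartheta(\sigma))\le V(\sigma)\le\sigma Q(t)-P(t)+O(h).$$

The two payment terms have the same expectation. Hence $\mathbb E[\sigma\Gamma(\sigma)]=\mathbb E[M(t)Q(t)]+O(h)$. ∎

### 4.3 Rare large bids

I use Marton's transportation inequality (Marton, 1986; Boucheron et al., 2013, Chapter 8). If $\Pi$ is a product probability measure on $\mathbf R^n$ and $\Pi'$ is any probability measure, the two have a coupling under which the expected number of unequal coordinates is at most $\sqrt{n\,\mathrm{KL}(\Pi'\|\Pi)/2}$. Write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 4.5.** *Let $\sigma=(\sigma_1,\dots,\sigma_n)$ have independent coordinates, and let $\Omega$ and $\hat a$ be finitely valued random variables on the same space. Let $(\sigma^\circ,a^\circ)$ be any pair with $\sigma^\circ\sim\sigma$ and $a^\circ\sim\hat a$. On an extension of the space, there is a pair $(\sigma^*,a^*)$ such that*

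$$(\sigma^*,a^*)\sim(\sigma^\circ,a^\circ),\qquad(\Omega,a^*)\sim(\Omega,\hat a),\qquad\mathbb E\,\#\{i:\sigma_i^*\ne\sigma_i\}\le\sqrt{2n\operatorname{Ent}(\Omega)}.$$

In the application, $\Omega$ records the large bids. The lemma says that an outcome can serve those bids exactly as $\hat a$ does while serving the types almost as well as $a^\circ$ does.

*Proof.* Draw $\sigma'$ given $\hat a$ from the conditional law of $\sigma^\circ$ given $a^\circ$. Then $(\sigma',\hat a)\sim(\sigma^\circ,a^\circ)$. In particular, $\sigma$ and $\sigma'$ have the same product law $\Pi$.

Condition on a value of $\Omega$ that has probability $P>0$. The conditional laws of $\sigma$ and $\sigma'$ have densities at most $1/P$ with respect to $\Pi$. Their divergences from $\Pi$ are therefore at most $\log(1/P)$. Couple each with $\Pi$ by Marton's inequality, and glue the two couplings.

This produces $\sigma^*$ with the conditional law of $\sigma'$, differing from $\sigma$ in at most $\sqrt{2n\log(1/P)}$ coordinates on average. Draw $a^*$ given $(\sigma^*,\Omega)$ from the conditional law of $\hat a$ given $(\sigma',\Omega)$. Then $(\sigma^*,a^*,\Omega)\sim(\sigma',\hat a,\Omega)$. Averaging over $\Omega$ and applying Jensen's inequality completes the proof. ∎

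### 4.4 The mechanism

*Proof of Proposition 4.1.* Fix a BIC mechanism $\mathcal M=(q,p)$, and let $\mu$ be its *ex ante* distribution of alternatives.

*Step 1: separation.* The payoff vectors of DIC mechanisms with distribution $\mu$ form a nonempty closed convex set. By the separation theorem, it suffices to consider each functional

$$J=\sum_i\mathbb E[\alpha_i(t_i)U_i(t_i)]+\gamma W,\qquad|\alpha_i|\le1,\quad|\gamma|\le1,$$

and find such a DIC mechanism $\hat{\mathcal M}$ with $J(\hat{\mathcal M})\ge J(\mathcal M)-O(nh)$.

If some $\mathbb E\alpha_i\ne0$, lump-sum transfers make $J$ arbitrarily large. So assume that $\mathbb E\alpha_i=0$ for every $i$. By (2), every mechanism with distribution $\mu$ satisfies

$$J=J_0+\sum_i\mathbb E\bigl[\alpha_i(U_i-m)+\gamma MQ_i\bigr]+O(nh),\tag{11}$$

where $J_0=\sum_i\mathbb E[(\alpha_i+\gamma)m]+\gamma\sum_i\mathbb E_\mu\,g(\lambda_i(a))$ does not depend on the mechanism.

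Take $\psi_i$ from Lemma 4.3, and $\vartheta_i,\Gamma_i$ from Lemma 4.4. Then

$$J(\mathcal M)\le J_0+\sum_i\mathbb E[\psi_i(\sigma_i)\Gamma_i(\sigma_i)]+O(nh).\tag{12}$$

*Step 2: the allocation rule.* Partition the support of $\mu$ into at most $(9/h)^n$ cells, on each of which every $f_i$ varies by at most $h$. The new mechanism selects a cell and then draws an alternative from $\mu$ conditional on that cell. From now on $a$ denotes a cell, and functions of alternatives are replaced by their conditional averages.

Let $e_i(t)$ be the function $a\mapsto e(t,\lambda_i(a))$ on cells. Let $Y_i$ be the span of these functions, with the supremum norm. Then $\dim Y_i\le d$ and $\|e_i(t)\|\le h^6/d$.

For $v=(b,y)\in\mathbf R\times Y_i$, write $v(a)=bf_i(a)+y(a)$. Identify type $t$ with $\theta_i(t)=(M(t),e_i(t))$. Its gross utility from $a$ is then $\theta_i(t)(a)+m(t)+g(\lambda_i(a))$.

Given the reports, draw independent bids $v_i=(b_i,y_i)$ using Lemma 4.2 with $\psi_i$ and $Y_i$. Draw independent tie-breakers $\zeta_a$ uniformly from $[0,h]$. Select

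$$\hat a=\arg\max_a\left[\sum_iv_i(a)+\zeta_a-\kappa_a\right].\tag{13}$$

Choose the handicaps $\kappa$ to minimize

$$\mathbb E\max_a\left[\sum_iv_i(a)+\zeta_a-\kappa_a\right]+\sum_a\mu(a)\kappa_a,$$

where the expectation is under truthful reporting. This convex function is unchanged when a constant is added to all handicaps. It is at least $\sum_a\mu(a)(\kappa_a-\min\kappa)$ minus a constant, so it attains its minimum. Ties have probability zero, so it is differentiable. Its first-order conditions say that $\hat a\sim\mu$.

*Step 3: payments.* Fix an agent $i$ and any reports of the others. Let $\phi(v_i)$ be the expected maximum in (13), averaging over the others' bids and the tie-breakers. The function $\phi$ is convex and Lipschitz. Its gradient at $v_i$ is the linear functional $\theta\mapsto\mathbb E[\theta(\hat a)\mid v_i]$.

Charge a report $\theta'$ the amount

$$A_\phi(\theta')\cdot\theta'-V_\phi(\theta')+\mathbb E\bigl[g(\lambda_i(\hat a))\mid\text{reports}\bigr].$$

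A type $t$ with $\theta=\theta_i(t)$ who reports $\theta'$ obtains

$$m(t)+V_\phi(\theta')+A_\phi(\theta')\cdot(\theta-\theta').$$

By property 1 of Lemma 4.2, truth-telling is optimal. The resulting mechanism $\hat{\mathcal M}$ is exactly DIC.

*Step 4: payoffs.* Let $\hat\Gamma_i(z)$ be the expectation of $f_i(\hat a)$ when the others report truthfully and agent $i$ bids $(\psi_i(z)+hZ',y)$ with $y\sim\nu$. Raising $b_i$ in (13) weakly raises $f_i(\hat a)$. Hence $\hat\Gamma_i$ is a nondecreasing function of $\psi_i$.

By property 2, the interim expectation of $f_i(\hat a)$ under the bidding rule for any $(s,\eta)\in\Theta$ is $\mathbb E\hat\Gamma_i(s+hZ)+O(h)$. Substituting into the definition of $V_\phi$, and using $\|e_i(t)\|\le h$, gives

$$\hat U_i(t)-m(t)=\int_0^{M(t)}\mathbb E\hat\Gamma_i(s+hZ)\,ds+O(h)=\int_0^{M(t)}\hat\Gamma_i(z)\,dz+O(h).$$

Likewise, $\mathbb E[M\hat Q_i]=\mathbb E[\sigma_i\hat\Gamma_i(\sigma_i)]+O(h)$. Agent $i$'s term in (11) is therefore $\mathcal L_i(\hat\Gamma_i)+O(h)$. By the equality case of Lemma 4.3, $\mathcal L_i(\hat\Gamma_i)=\mathbb E[\psi_i(\sigma_i)\hat\Gamma_i(\sigma_i)]$.

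Generate the bids as in property 2, using the same $Z_i$ in the regular bid and in $\sigma_i=M(t_i)+hZ_i$. Irregular bids have probability $O(h)$, so

$$J(\hat{\mathcal M})=J_0+\mathbb E\sum_i\psi_i(\sigma_i)f_i(\hat a)+O(nh).\tag{14}$$

*Step 5: comparison.* Draw $\sigma^\circ\sim\sigma$, run the original allocation rule $q$ on the reports $\vartheta_i(\sigma_i^\circ)$, and let $a^\circ$ be the cell of its outcome. These reports are independent with laws $\pi_i$. Hence $a^\circ\sim\mu$, and

$$\mathbb E\sum_i\psi_i(\sigma_i^\circ)f_i(a^\circ)=\sum_i\mathbb E[\psi_i(\sigma_i)\Gamma_i(\sigma_i)]+O(nh).\tag{15}$$

Let $\Omega_i=0$ if agent $i$'s bid is regular, and $\Omega_i=\lfloor b_i\rfloor$ otherwise. By properties 2 and 3, $\Omega_i$ takes $O(h^{-9/2})$ values and is nonzero with probability $O(h^{5/2})$. Thus

$$\operatorname{Ent}(\Omega)=O\bigl(nh^{5/2}\log(1/h)\bigr)=O(nh^2).$$

The same properties give

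$$\mathbb E\,|b_i-\Omega_i-\psi_i(\sigma_i)|+\mathbb E\|y_i\|=O(h).\tag{16}$$

Apply Lemma 4.5. The resulting $\sigma^*$ differs from $\sigma$ in $O(nh)$ coordinates on average.

In every realization, the objective in (13) is at least as large at $\hat a$ as at $a^*$. Take expectations of this inequality. Because $(\Omega,a^*)\sim(\Omega,\hat a)$, the terms $\sum_i\Omega_if_i(a)-\kappa_a$ cancel exactly. By (16),

$$\begin{aligned}\mathbb E\sum_i\psi_i(\sigma_i)f_i(\hat a)&\ge\mathbb E\sum_i\psi_i(\sigma_i)f_i(a^*)-O(nh)\\&\ge\mathbb E\sum_i\psi_i(\sigma_i^*)f_i(a^*)-O(nh)\\&=\mathbb E\sum_i\psi_i(\sigma_i^\circ)f_i(a^\circ)-O(nh).\end{aligned}$$

Together with (12), (14), and (15), this gives $J(\hat{\mathcal M})\ge J(\mathcal M)-O(nh)$. ∎

## 5 Necessity

### 5.1 Every departure from rank one has a cost

For the linear lower bound, I track the scale of Whitmeyer's (2026) obstruction. I use three facts from that paper.

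First, there is a fixed problem $\mathcal E_H$ with two agents, three types, three alternatives, and uniform priors in which some BIC mechanism has no payoff-equivalent DIC mechanism (his Lemma 5.1). Let $c_0>0$ be that mechanism's distance from the DIC mechanisms.

Second, suppose that the submatrix $D^\circ$ of $D$ with rows $t_1,t_2$ and columns $x_1,x_2$ is invertible. Writing $[x]$ for the point mass at $x$, put $z_0=0$ and

$$z_k=\sum_{j=1}^2\left((D^\circ)^{-1}\begin{pmatrix}1&2\\-1&1\end{pmatrix}\right)_{jk}\bigl([x_j]-[x_0]\bigr),\qquad k=1,2.$$

Suppose that $\tau>0$ and that all $\lambda^\circ\pm\tau z_k$ are lotteries. Let alternative $k$ give these two lotteries to the two agents. On the types $t_0,t_1,t_2$ with uniform priors, mechanisms then correspond bijectively to those of $\mathcal E_H$. The correspondence preserves BIC and DIC and multiplies payoff differences by $\tau$ (his Lemma 5.2 and equations (15)–(16)).

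Third, a BIC mechanism on these three types extends to all of $T$ under a sequence of independent full-support priors that converges to the uniform prior on the three types. The extensions are BIC and leave those types' interim utilities unchanged (proof of his Lemma 5.4).

**Lemma 5.1.** $\delta(u)\ge c_0\,\varepsilon(u)/18$.

*Proof.* Assume that $\varepsilon(u)>0$. Choose $(t_1,x_1)$ to maximize $|D|$. Then choose $(t_2,x_2)$ to maximize

$$\left|D(t,x)-\frac{D(t,x_1)D(t_1,x)}{D(t_1,x_1)}\right|,$$

and call the maximum $\varrho$. The subtracted matrix has rank one, so $\varrho\ge\varepsilon(u)$.

Since $|\det D^\circ|=\varrho\,|D(t_1,x_1)|$, every entry of $(D^\circ)^{-1}$ has absolute value at most $1/\varrho$. Every entry of $z_k$ therefore has absolute value at most $6/\varrho$. I may take $\lambda^\circ$ uniform on $x_0,x_1,x_2$ and $\tau=\varrho/18$. On the three types, this gives a BIC mechanism at distance $c_0\tau$ from the DIC mechanisms.

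Extend it to $T$ as above, and consider any DIC mechanism on $T$. Add to $p_i$ a mean-zero function of the opponent's report so that $p_i(t_0,\cdot)$ is constant. This changes neither incentives nor interim utilities. DIC then confines $p_i$ to an interval of length two.

Restricting to the three types and replacing the prior by the uniform one now changes interim utilities and surplus by $o(1)$, uniformly over DIC mechanisms. The surplus of the extended BIC mechanism also converges to that of the original. Thus its distance from the DIC mechanisms is at least $c_0\tau-o(1)$. ∎

### 5.2 A square-root loss

*Proof of Proposition 3.4.* Let $N$ be large. Take types $k\in\{1,\dots,N\}$, prizes $(x,y)\in\{0,1\}\times\{-1,1\}$, and

$$u(k,(x,y))=\frac kN\,x+\frac{(-1)^k}{N^2}\,y.$$

This function has incentive rank two and lies within $N^{-2}$ of rank one. Replacing it by $(u+1)/3$ puts it in $[0,1]$ and divides both $\varepsilon$ and $\delta$ by three. It therefore suffices to exhibit a cost of order $1/N$.

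Two agents have uniform types. One object must be assigned, so $x_1+x_2=1$. The signs $y_1,y_2$ are unrestricted.

*The BIC mechanism.* Let $x^*$ give the object to the higher report, splitting ties equally. Its interim allocation is $(k-\frac12)/N$. Give report $k$ the sign $(-1)^k$, and choose payments so that

$$U(k+1)-U(k)=\frac{k-1}{N^2}.$$

For any integer $j$, type $k$ loses

$$\frac{j(j-2)}{2N^2}+\frac{1-(-1)^j}{N^2}\ \ge\ 0$$

by reporting $k-j$. The mechanism is BIC.

*A separating functional.* Put $B_k=\min\{k,N-1-k\}/(8N)$ for $1\le k\le N-2$, and $B_k=0$ otherwise. Define

$$\Lambda=W-\sum_{i=1}^2\sum_kB_k\,[U_i(k+2)-U_i(k)].$$

Each $U_i(k)$ has a coefficient of absolute value at most $1/N$. The values of $\Lambda$ at two mechanisms therefore differ by at most twice their distance.

Consider any mechanism, and fix an agent and her opponent's type $l$. Let $x(k)$ be her winning probability and $v(k)$ her truthful *ex post* utility. Define

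$$R_k=v(k+2)-v(k)-\frac{x(k)+x(k+1)}N.$$

With $\psi(k)=k/N-B_k-B_{k-1}$,

$$\Lambda=\mathbb E\sum_i\psi(k_i)x_i-\sum_i\sum_kB_k\,\mathbb ER_{i,k}+O(N^{-2}).\tag{17}$$

The increments of $\psi$ are at least $3/(4N)$, so $x^*$ maximizes the first term. Call the maximum $\Lambda_0$. In the BIC mechanism, $\mathbb ER_{i,k}=-N^{-2}$. Since $\sum_kB_k$ has order $N$, that mechanism has $\Lambda\ge\Lambda_0+c_1/N$ for an absolute $c_1>0$ and all large $N$.

*The DIC bound.* Now take a DIC mechanism. Put $\Delta=x-x^*$ and $S=\mathbb E[\,|k-l|\,|\Delta|\,]$, which is the same for both agents. The first term of (17) is at most $\Lambda_0-3S/(4N)$.

The constraints against reporting one type lower and two types lower give, respectively,

$$R_k\ge-\frac4{N^2},\qquad R_k\ge\frac{x(k)-x(k+1)}N.$$

The second has no error term because types of equal parity value $y$ equally.

Let $H=\lceil2\sqrt N\rceil$. Let $\chi_k$ equal zero for $|k-l|\le H$, equal one for $|k-l|\ge2H$, and be linear in between. Average the two inequalities with weights $1-\chi_k$ and $\chi_k$. Wherever $\chi_k>0$, we have $x^*(k+1)=x^*(k)$. Hence

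$$-\sum_kB_kR_k\le O(H/N^2)+\frac1N\sum_kB_k\chi_k\,[\Delta(k+1)-\Delta(k)].$$

The increment $B_k\chi_k-B_{k-1}\chi_{k-1}$ has absolute value at most $1/H$, and it vanishes unless $|k-l|\ge H$. Summation by parts bounds the last term by $\sum_k|k-l|\,|\Delta(k)|/(NH^2)$.

Averaging over $l$ and adding over the two agents gives

$$\Lambda\le\Lambda_0-\frac{3S}{4N}+\frac{2S}{H^2}+O(N^{-3/2})\le\Lambda_0+O(N^{-3/2}).$$

Every DIC mechanism is therefore at distance of order at least $1/N$ from the BIC mechanism. ∎

## 6 Proof of Theorem 3.1

The lower bound is Lemma 5.1. For the upper bound, suppose first that $\varepsilon>0$, so that $r\ge2$. Let

$$h=\min\Bigl\{\bigl(4(r+1)\varepsilon\bigr)^{1/6},\ 9\,(4\varepsilon)^{1/(n+6)}\Bigr\}.$$

Whichever term is smaller, $4\varepsilon\min\{r+1,(9/h)^n\}\le h^6$. If $h\le1/2$, Proposition 4.1 gives the required mechanism.

If $h>1/2$, ignore the reports and draw the alternative from the original *ex ante* distribution. Use lump sums to match the utility of one type of each agent. By (1), this DIC mechanism is within distance $3=O(h)$.

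Finally, if $\varepsilon=0$, Proposition 4.1 applies to every $h\in(0,1/2]$. The set of DIC payoff vectors with the given distribution of alternatives is closed, so distance zero is attained. ∎

## 7 Relation to the literature

Manelli and Vincent (2010) prove BIC-DIC equivalence for single-object auctions. Gershkov et al. (2013) prove it for linear social-choice environments, and Kushnir and Liu (2019) extend it to a class of nonlinear one-factor utilities. Yao (2017) and Yin (2026) establish revenue gaps in particular multi-item auctions.

The closest work is Whitmeyer (2026). The model, the notion of incentive rank, and the obstruction behind Lemma 5.1 are his. His theorem identifies the domains on which $\delta$ vanishes. Theorem 3.1 bounds $\delta$ on every finite domain, and shows that the equivalence survives approximately on a neighborhood of his null set, however large the population.

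A separate literature studies slightly misspecified preferences. Madarász and Prat (2017) treat a single agent. Rubinstein and Weinberg (2018) and Cai et al. (2021) convert approximate Bayesian incentives into exact ones. For dominant strategies with several multidimensional agents, the guarantees of Gonczarowski and Weinberg (2021) and Brustle et al. (2020) leave incentives approximate. Nissim et al. (2012) restore exact incentives by mixing in a mechanism with strict incentives, with bounds that depend on a gap between types. The upper bound here is confined to perturbations of scalar domains, but it gives exact DIC without any such gap. Balseiro et al. (2024) show that a small relaxation of incentive constraints can yield a superlinear gain, the effect on which Proposition 3.4 builds.

Roberts (1979) proves that, on an unrestricted domain, deterministic DIC rules with at least three outcomes are affine maximizers. Lemma 4.2 shows how randomization can reconcile nonlinear virtual values with exact DIC on a thin multidimensional domain.

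Several tools in the proof are borrowed. Step 2 of Lemma 4.2 is filtered backprojection for the Radon transform (Natterer, 1986), and the noise $\nu$ is that of Hardt and Talwar (2010). The handicaps are the potentials of semidiscrete optimal transport (Aurenhammer et al., 1998). The rearrangement in Lemma 4.4 follows the distribution-preserving surrogates of Hartline et al. (2015). To my knowledge, the signed construction of the bidding rule and the use of Marton's inequality to control its large bids are new.

## References

Aurenhammer, F., F. Hoffmann, and B. Aronov (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

Balseiro, S., O. Besbes, and F. Castro (2024). Mechanism design under approximate incentive compatibility. *Operations Research* 72.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Brustle, J., Y. Cai, and C. Daskalakis (2020).Multi-item mechanisms without item-independence: Learnability via robustness. *Proceedings of EC*.

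Cai, Y., A. Oikonomou, G. Velegkas, and M. Zhao (2021). An efficient ε-BIC to BIC transformation and its application to black-box reduction in revenue maximization. *Proceedings of SODA*.

Gershkov, A., J. Goeree, A. Kushnir, B. Moldovanu, and X. Shi (2013). On the equivalence of Bayesian and dominant strategy implementation. *Econometrica* 81.

Gonczarowski, Y., and S. M. Weinberg (2021). The sample complexity of up-to-ε multi-dimensional revenue maximization. *Journal of the ACM* 68.

Hardt, M., and K. Talwar (2010). On the geometry of differential privacy. *Proceedings of STOC*.

Hartline, J., R. Kleinberg, and A. Malekian (2015). Bayesian incentive compatibility via matchings. *Games and Economic Behavior* 92.

Kushnir, A., and S. Liu (2019). On the equivalence of Bayesian and dominant strategy implementation for environments with nonlinear utilities. *Economic Theory* 67.

Madarász, K., and A. Prat (2017). Sellers with misspecified models. *Review of Economic Studies* 84.

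Manelli, A., and D. Vincent (2010). Bayesian and dominant-strategy implementation in the independent private-values model. *Econometrica* 78.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 32.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Nissim, K., R. Smorodinsky, and M. Tennenholtz (2012). Approximately optimal mechanism design via differential privacy. *Proceedings of ITCS*.

Roberts, K. (1979). The characterization of implementable choice rules. In J.-J. Laffont (ed.), *Aggregation and Revelation of Preferences*. North-Holland.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

Rubinstein, A., and S. M. Weinberg (2018). Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. *ACM Transactions on Economics and Computation* 6.

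Whitmeyer, M. (2026). Wherefore BIC = DIC? arXiv:2609.26223.

Yao, A. C.-C. (2017). Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. *Proceedings of EC*.

Yin, Z. (2026). Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462.
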